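# Sum-of-Squares Duality in Polynomial Programs Using Augmented Lagrangian Functions, with a Sharp Worst-Case Degree Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feasible polynomial program with objective $f$, equality constraints $g_i(x)=0$ and optimal value $V_P$ is considered, under the assumption that $|g(x)|\to\infty$ as $|x|\to\infty$. It is shown that for every large $k$ there is an $r$ such that
$$f+r\sum_i g_i^{2k}-V_P+C(\log k/k)^2$$
is a sum of squares of polynomials, where $C$ depends only on $f$ and $g$. Thus the duality gap still closes, as $k\to\infty$, when the global minimization of the augmented Lagrangian is replaced by a semidefinite program. No constraint qualification is needed. For one program in three variables, no polynomial multiplier function of degree $2k$ achieves a smaller order of error. The families of polynomial multiplier functions that close the gap for all such programs are characterized. The proof also shows that Schmüdgen's hierarchy has error $O((\log N/N)^2)$ in degree $N$ on every compact basic semialgebraic set, and that the logarithm cannot be removed in general.

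## 1. INTRODUCTION

Let $f,g_1,\dots,g_m$ be real polynomials on $\mathbb R^n$, let $g=(g_1,\dots,g_m)$, and consider the program
$$(P)\qquad V_P=\inf\{f(x): g_i(x)=0,\ i=1,\dots,m\}. \tag{1.1}$$
A multiplier function $\varphi$ with $\varphi(0,y,r)=0$ defines the augmented Lagrangian
$$L(x,y,r)=f(x)+\varphi(g(x),y,r) \tag{1.2}$$
and the dual program
$$(D)\qquad V_D=\sup_{y,r}H(y,r),\qquad H(y,r)=\inf_xL(x,y,r). \tag{1.3}$$

Gonen and Avriel [7] gave conditions on $\varphi$ under which $V_D=V_P$ for all bounded stable programs. The dual has only $m+1$ variables, but each value of $H$ is the global minimum of a generally nonconvex function. A dual point therefore does not by itself supply a bound that can be checked.

Suppose that $\varphi$ is a polynomial in its first argument, and let $\Sigma$ be the cone of sums of squares of polynomials. Checkable bounds are provided by
$$V_\Sigma=\sup\{\gamma:\ L(\cdot,y,r)-\gamma\in\Sigma\ \text{ for some }(y,r)\}, \tag{1.4}$$
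and weak duality holds in the form $V_\Sigma\le V_D\le V_P$. Our main example is
$$\varphi_k(u,y,r)=\sum_{i=1}^m\big(y_iu_i+ru_i^2+ru_i^{2k}\big),\qquad y\in\mathbb R^m,\ r\ge0. \tag{1.5}$$
For this function, (1.4) is a single semidefinite program, whose value we denote by $V_k$.

Our aim is to determine which multiplier functions close the gap $V_P-V_\Sigma$, and how large their degree must be. When (P) is feasible and $g$ is proper, we prove that
$$0\le V_P-V_k\le C(\log k/k)^2 \tag{1.6}$$
for all large $k$, however singular the constraints are (Theorem 2). In the worst case this order is optimal among all polynomial multiplier functions of degree $2k$ (Theorem 5). Under the same assumptions we obtain dual attainment from second-order conditions (Theorem 3), and we characterize the families of polynomial multiplier functions that always close the gap (Theorem 4). The rate comes from a degree bound for Schmüdgen's Positivstellensatz on an arbitrary compact basic semialgebraic set (Theorem 1).

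Several lines of earlier work lead to these questions. Rockafellar [17] closed the gap $V_P-V_D$ with a quadratic multiplier function, and Mangasarian [14] used higher powers. Dolgopolik [5] gives a recent general theory, still in terms of exact minimization of $L$. The hierarchy of Lasserre [9] yields checkable bounds with multipliers that are arbitrary polynomials in $x$. Kim, Kojima and Waki [8] interpret such relaxations as generalized Lagrangian duals.

The closest precedent for the form of our certificate is Lasserre [10]. He obtains a sum of squares by adding to $f$ both $r|g|^2$ and a small high-degree polynomial in $x$, which alters the objective on the feasible set. Ahmadi and Hall [1] and Mai, Lasserre and Magron [13] use certificates with denominators. In (1.4) there is no denominator, and the added term depends on $g(x)$ alone.

As for rates, Schweighofer [20] bounded the error of Schmüdgen's certificates [19] of degree $N$ by $O(N^{-1/c})$, where $c$ depends on the constraints. The general bounds of Baldi, Mourrain and Parusiński [2], for Putinar's certificates, and of Tran and Toh [24] have exponents governed by a Łojasiewicz inequality. The order $N^{-2}$ was obtained for the sphere [6], the cube [11], and the ball and simplex [21]. Stengle [23] used Chebyshev polynomials to place the error of one univariate example between the orders $N^{-2}$ and $(\log N/N)^2$. We know of no earlier upper bound with an exponent valid for all compact basic semialgebraic sets, and of no earlier example in which Schmüdgen's hierarchy is slower than $N^{-2}$.

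Our starting point is the algebraic proof of Schmüdgen's theorem by Berr and Wörmann [3], which removes a denominator from a Positivstellensatz identity. The new step makes the cost of this removal logarithmic in the size of the denominator. Singularities then affect the constant but not the exponent. The constants are not explicit, and we give no estimate of the penalty parameter $r$.

## 2. SUM-OF-SQUARES DUALITY

Write $\|h\|$ for the sum of the absolute values of the coefficients of a polynomial $h$. Given polynomials $h_1,\dots,h_s$, let
$$K=\{x: h_j(x)\ge0,\ j=1,\dots,s\}.$$
Their *preordering* $T$ is the set of all sums
$$\sum_{e\in\{0,1\}^s}\sigma_e\,h_1^{e_1}\cdots h_s^{e_s},\qquad \sigma_e\in\Sigma. \tag{2.1}$$
Let $T_N$ consist of the sums in which every term has degree at most $N$. Each $T_N$ is a semialgebraic convex cone, and $T_NT_{N'}\subset T_{N+N'}$. For $s=0$ we have $K=\mathbb R^n$ and $T=\Sigma$.

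We use four known results.

**(F1)** For given $h_1,\dots,h_s$ and $d$, there is a $D_1$ with the following property. If $\deg h\le d$ and $h>0$ on $K$, then some $p\in T_{D_1}$ satisfies $ph-1\in T_{D_1}$. This is the Krivine–Stengle Positivstellensatz [22] with a uniform degree bound [12].

**(F2)** A real-valued semialgebraic function of one variable is bounded by a power of that variable near $+\infty$ [4, Section 2.6].

**(F3)** A polynomial of degree $j$ that is nonnegative on $[-R,R]$ equals $A^2+(R^2-z^2)B^2$ or $(R+z)A^2+(R-z)B^2$, with terms of degree at most $j$. A polynomial nonnegative on $[0,\infty)$ equals $\sigma_0+z\sigma_1$ with $\sigma_0,\sigma_1$ sums of squares. These are the classical Markov–Lukács representations.

**(F4)** Let $K$ be compact and $h\ge0$ on $K$. Suppose $h$ has finitely many zeros in $K$, each an interior point of $K$ at which $\nabla^2h$ is positive definite. Then $h\in T$ (Scheiderer [18]).

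The first two lemmas are known. The second is Wörmann's argument [3], with a polynomial in place of a constant as in Marshall [15]. We include the proofs.

**LEMMA 1.** *Let $P$ be a polynomial with $P-1\in T$ and $P-|x|^2\in T$. If $\deg h\le N$, then*
$$\|h\|P^N\pm h\in T. \tag{2.2}$$
*If $P\ge1$ is constant and $P-|x|^2\in T_b$ with $b\ge2$, these polynomials lie in $T_{bN}$.*

*Proof.* We have
$$2(P\pm x_i)=(P-1)+(P-|x|^2)+\sum_{j\ne i}x_j^2+(x_i\pm1)^2.$$
The identity
$$2(UV\pm uv)=(U+u)(V\pm v)+(U-u)(V\mp v)$$
then gives $P^j\pm x^\alpha\in T$ for every monomial of degree $j$, by induction. Also $P^N-P^j\in T$ for $j\le N$. Summing over the monomials of $h$ proves (2.2). For constant $P$, each induction step raises the degree by at most $b$. ∎

**LEMMA 2.** *Let $P-1\in T$ and $P>|x|^2$ on $K$. Then some polynomial $\widetilde P$ in $P$, with nonnegative coefficients, satisfies $\widetilde P-1\in T$ and $\widetilde P-|x|^2\in T$.*

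*Proof.* By (F1), $p(P-|x|^2)=1+\tau$ with $p,\tau\in T$. Hence
$$(1+\tau)(P-|x|^2)=p(P-|x|^2)^2\in T.$$
The preordering $T'=T+(P-|x|^2)T$ therefore satisfies $(1+\tau)T'\subset T$. By Lemma 1 applied to $T'$, we have $B-\tau\in T'$ for some $B=cP^N$ with $c\ge0$. Thus
$$B-\tau+B^2/4=(1+\tau)(B-\tau)+(B/2-\tau)^2\in T.$$
Put $\widetilde P=P(1+B/2)^2$. Then $\widetilde P-1\in T$, and
$$\widetilde P-|x|^2=(1+\tau)(P-|x|^2)+\tau|x|^2+P(B-\tau+B^2/4)\in T.\qquad∎$$

Next we show that the denominator in (F1) has at most polynomial size.

**LEMMA 3.** *Let $K$ be nonempty and compact, and let $d\ge1$. There are $R\ge1$, $\varepsilon_0\in(0,1]$, and integers $D\ge d$, $\nu\ge1$ with the following property. If $\deg f\le d$, $\|f\|\le1$, $0<\varepsilon\le\varepsilon_0$ and*
$$t=f-\min_Kf+\varepsilon, \tag{2.3}$$
*then there is a polynomial $p$ such that*
$$R-t,\quad R+t,\quad p,\quad pt-1,\quad \varepsilon^{-\nu}-p\ \in\ T_D. \tag{2.4}$$

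*Proof.* Lemma 2, applied to a large constant, gives a constant $P\ge1$ and an integer $b\ge2$ with $P-|x|^2\in T_b$. Take $D_1$ from (F1), and set
$$D=b(D_1+d),\qquad R=2P^d+1.$$
By Lemma 1, $P^d\pm f\in T_D$, so $|\min_Kf|\le P^d$. Hence $R\pm t\in T_D$ whenever $0<\varepsilon\le1$.

Let $\mu(f,\varepsilon)$ be the infimum of the numbers $M>0$ for which some $p$ satisfies $p,\ pt-1,\ M-p\in T_D$. Fix $\varepsilon\in(0,1]$ and an admissible $f_0$, with corresponding polynomial $t_0$. By (F1) there is a $p_0$ with $p_0,\ p_0t_0-1\in T_{D_1}$. For any admissible $f$,
$$2p_0t-1=2(p_0t_0-1)+\big[1+2p_0(t-t_0)\big].$$
The polynomial $t$ depends continuously on $f$. By Lemma 1 the bracket therefore lies in $T_D$ when $f$ is near $f_0$. Also $2\|p_0\|P^{D_1}-2p_0\in T_D$. Thus $\mu(\cdot,\varepsilon)$ is locally bounded.

The admissible $f$ form a compact set, so $\sup_f\mu(f,\varepsilon)$ is finite. It is a semialgebraic function of $\varepsilon$ by the Tarski–Seidenberg theorem. By (F2), applied to the variable $1/\varepsilon$, it is less than $\varepsilon^{-\nu}$ for some $\nu$ and all small $\varepsilon$. ∎

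We can now remove the denominator.

**THEOREM 1** (Degree theorem). *Let $K$ be nonempty and compact. For every $d\ge1$ there are $C$ and $N_0$, depending only on $h_1,\dots,h_s$ and $d$, such that*
$$f-\min_Kf+C\|f\|\Big(\frac{\log N}{N}\Big)^2\in T_N \tag{2.5}$$
*for all $f$ of degree at most $d$ and all $N\ge N_0$.*

*Proof.* By scaling we may assume $\|f\|=1$. With the constants of Lemma 3, put
$$j=\Big\lfloor\frac N{2D}\Big\rfloor-1,\qquad \varepsilon=R\Big(\frac{(\nu+2)\log j}{j}\Big)^2,\qquad M=\varepsilon^{-\nu}.$$
Choose $N_0$ so that $j\ge2R$ and $\varepsilon\le\varepsilon_0$ for $N\ge N_0$. Take $t$ and $p$ as in (2.3) and (2.4). Since $R\pm t\in T_D$ and $D\ge d$, (F3) gives
$$\psi\ge0\ \text{on }[-R,R]\quad\Longrightarrow\quad\psi(t)\in T_{D\deg\psi} \tag{2.6}$$
for every univariate polynomial $\psi$.

Let $\omega(z)$ be the Chebyshev polynomial of degree $j$ evaluated at $1-2z/R$. Then $|\omega|\le1$ on $[0,R]$. For $z\le-\varepsilon$,
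$$\omega(z)\ge\tfrac12\big(1+2\sqrt{\varepsilon/R}\big)^j\ge\tfrac12e^{j\sqrt{\varepsilon/R}}=\tfrac12j^{\nu+2}. \tag{2.7}$$

The polynomial $\psi_1(z)=R-z\,\omega(z)^2$ is nonnegative on $[-R,R]$. Consider the identity
$$MR-\omega(t)^2=R(M-p)+p\,\psi_1(t)+\omega(t)^2(pt-1). \tag{2.8}$$
By (2.4) and (2.6), each term on the right belongs to $T_{2D(j+1)}\subset T_N$.

Now put $\theta=\varepsilon/(MR)$ and
$$\psi_2(z)=z+\varepsilon+\theta\,\omega(z)^2.$$
Clearly $\psi_2\ge0$ on $[-\varepsilon,R]$. On $[-R,-\varepsilon]$, the bounds (2.7), $\varepsilon\ge j^{-2}$ and $j\ge2R$ give
$$\theta\,\omega(z)^2\ge\frac{\varepsilon^{\nu+1}j^{2\nu+4}}{4R}\ge\frac{j^2}{4R}\ge R.$$
So $\psi_2\ge0$ there as well, and $\psi_2(t)\in T_N$ by (2.6). Therefore
$$f-\min_Kf+3\varepsilon=t+2\varepsilon=\psi_2(t)+\theta\big(MR-\omega(t)^2\big)\in T_N.$$
Since $\varepsilon=O((\log N/N)^2)$, the theorem follows. ∎

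Equations can be entered in $T$ as pairs of inequalities. Theorem 1 thus covers the usual Lasserre hierarchy on compact sets defined by equations and at most one inequality. With several inequalities the proof uses their products, and we make no claim about Putinar's certificates.

We return to (P), and write $q=g_1^2+\dots+g_m^2$.

**ASSUMPTION A.1.** The program (P) is feasible, and $g$ is proper, that is, $q(x)\to\infty$ as $|x|\to\infty$.

Under this assumption, a multiplier that depends on $x$ can be replaced by a function of the constraint values.

**LEMMA 4.** *Under A.1 there is an integer $\ell\ge1$, depending only on $g$, with the following property. If $\deg h\le N$, $k>\ell N$ and $\delta>0$, then for all sufficiently large $r$,*
$$r\sum_i\big(g_i^2+g_i^{2k}\big)-hq\in\Sigma \tag{2.9}$$
*and*
$$\delta+r\sum_ig_i^{2k}-hq\in\Sigma. \tag{2.10}$$

*Proof.* The function $z\mapsto\max\{|x|^2:q(x)\le z\}$ is finite, nondecreasing and semialgebraic on $[0,\infty)$. By (F2), $|x|^2<c(1+q)^a$ on $\mathbb R^n$ for some $c\ge1$ and some positive integer $a$.

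Apply Lemma 2 with $T=\Sigma$ and $P=c(1+q)^a$. We obtain a univariate polynomial $\Theta$, of some degree $\ell\ge1$, such that $\Theta(q)-1$ and $\Theta(q)-|x|^2$ belong to $\Sigma$. Apply Lemma 1 and multiply by $q\in\Sigma$ to get
$$\psi(q)-hq\in\Sigma,\qquad \psi(z)=\|h\|\,z\,\Theta(z)^N.$$
Here $\psi(0)=0$ and $\deg\psi\le k$. For large $\rho$, both
$$\rho(z+z^k)-\psi(z)\qquad\text{and}\qquad\delta+\rho z^k-\psi(z)$$
are therefore nonnegative on $[0,\infty)$. By (F3), substituting $z=q$ in either gives an element of $\Sigma$.

It remains to replace $q^k$ by $\sum_i g_i^{2k}$. With $a_i=g_i^2$ and $j\ge1$,
$$m\sum_ia_i^{j+1}-q\sum_ia_i^j=\sum_{i<l}(a_i-a_l)^2\big(a_i^{j-1}+a_i^{j-2}a_l+\dots+a_l^{j-1}\big)\in\Sigma.$$
Induction gives $m^{k-1}\sum_ig_i^{2k}-q^k\in\Sigma$. Hence (2.9) and (2.10) hold for $r\ge\rho m^{k-1}$. ∎

**THEOREM 2** (Strong duality theorem). *Let A.1 hold and let $d\ge1$. There are $C$ and $k_0$, depending only on $g$ and $d$, with the following property. For every $f$ of degree at most $d$, every $k\ge k_0$, and all sufficiently large $r$,*
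$$f+r\sum_{i=1}^mg_i^{2k}-V_P+C\|f\|\Big(\frac{\log k}{k}\Big)^2\in\Sigma. \tag{2.11}$$
*In particular, $0\le V_P-V_k\le C\|f\|(\log k/k)^2$.*

*Proof.* We may assume $f\ne0$. The feasible set is compact and is described by the single inequality $-q\ge0$. Put $N=\lfloor(k-1)/\ell\rfloor$. For large $k$, Theorem 1 gives
$$f-V_P+\delta=\sigma_0-\sigma_1q,\qquad \delta=C'\|f\|(\log N/N)^2,$$
with $\sigma_0,\sigma_1\in\Sigma$ and $\deg\sigma_1\le N$. By (2.10),
$$f+r\sum_ig_i^{2k}-V_P+2\delta=\sigma_0+\Big(\delta+r\sum_ig_i^{2k}-\sigma_1q\Big)\in\Sigma.$$
This proves (2.11). Adding $rq\in\Sigma$ gives the bound for $V_k$, with $y=0$. ∎

The linear and quadratic terms of $\varphi_k$ serve to obtain attainment. The next result is an augmented Lagrangian counterpart of the finite convergence theorem of Nie [16]; see [25] for quantitative work on finite convergence.

**THEOREM 3.** *Let A.1 hold, and let (P) have finitely many minimizers. Suppose there is one vector $y$ such that, at each minimizer, the gradient of $f+y^Tg$ vanishes and its Hessian is positive definite on the kernel of $Dg$. Then for every sufficiently large $k$ there is an $r$ with*
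$$f+\varphi_k(g,y,r)-V_P\in\Sigma.$$
*Thus $V_k=V_P$, and the supremum defining $V_k$ is attained.*

*Proof.* Put $F_\rho=f-V_P+y^Tg+\rho q$. At each minimizer $F_\rho$ and its gradient vanish. Its Hessian there is $\nabla^2(f+y^Tg)+2\rho\,Dg^TDg$, which is positive definite for all $\rho\ge\rho_1$, for some $\rho_1$. Hence the set of minimizers has an open neighborhood $U$ on which $F_\rho>0$, except at the minimizers, for all $\rho\ge\rho_1$.

The compact set $\{x\notin U: q\le1,\ F_0\le0\}$ contains no feasible point, so $q$ is bounded away from zero on it. For large $\rho$, therefore, $F_\rho$ is nonnegative on $K=\{1-q\ge0\}$ and vanishes there only at the minimizers.

By (F4), $F_\rho=\sigma_0+\sigma_1(1-q)$ with $\sigma_0,\sigma_1\in\Sigma$. Add (2.9) with $h=\sigma_1$, and then add $\rho\sum_ig_i^{2k}$. The result is the asserted representation. ∎

We can also describe all polynomial multiplier functions that are adequate for this duality.

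**THEOREM 4.** *Let $\Phi$ be a family of polynomials on $\mathbb R^m$ that vanish at the origin. The following are equivalent.*

*(a) For every polynomial program with $m$ constraints that satisfies A.1,*
$$\sup\{\gamma: f+\varphi(g)-\gamma\in\Sigma\ \text{for some }\varphi\in\Phi\}=V_P.$$

*(b) For every integer $k\ge1$ and all $r,\varepsilon>0$, there is a $\varphi\in\Phi$ such that $\varphi(u)+\varepsilon-r\sum_iu_i^{2k}$ is a sum of squares in $u$.*

*Proof.* To obtain (b), apply (a) with $n=m$, $g(x)=x$ and $f(x)=-r\sum_ix_i^{2k}$.

Conversely, substitute $u=g(x)$ in (b) and add (2.11). The supremum in (a) is then at least $V_P-C\|f\|(\log k/k)^2-\varepsilon$ for all large $k$ and all $\varepsilon>0$. Weak duality gives the reverse inequality. ∎

We turn to the optimality of the rate. Let
$$G(x_1,x_2)=x_1x_2^2-x_2^4-x_1^8. \tag{2.12}$$
Since $-G\ge\frac12x_2^4-\frac12x_1^2+x_1^8$, the function $-G$ is coercive and $\{G\ge0\}$ is compact. The minimum of $x_1$ on this set is $0$. For small negative $x_1$, however, $G$ has complex zeros very close to the real plane. Polynomials of low degree cannot separate these zeros from the set.

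**LEMMA 5.** *Let $N\ge2$. Suppose that*
$$x_1-\gamma=\sigma_0+\sigma_1G,$$
*where $\sigma_1\in\Sigma$ and $\sigma_0$ is a sum of squares of polynomials of degree less than $N$. Then*
$$\gamma\le-\frac12\Big(\frac{\log N}{64N}\Big)^2. \tag{2.13}$$

*Proof.* Put $\varepsilon=(\log N/(64N))^2$, which is less than $1/2$. For real $\eta$,
$$G(-\varepsilon,i\eta)=\varepsilon\eta^2-\eta^4-\varepsilon^8.$$
This is negative at $\eta^2=0$ and positive at $\eta^2=2\varepsilon^7$. Hence $G$ vanishes at a point $\xi=(-\varepsilon,i\eta)$ with $0<\eta^2<2\varepsilon^7$. In particular $|\eta|<\varepsilon$.

Let $\lambda$ be the image of Lebesgue measure on $[0,1]^2$ under
$$(\alpha,\beta)\mapsto(x_1,x_2)=\Big(\frac{\alpha+\beta}{16},\frac{2\alpha+\beta}{32}\Big).$$
On its support, $0\le x_1/2\le x_2\le x_1\le1/8$. Thus $G\ge x_1^3(\frac14-x_1-x_1^5)\ge0$ there. Also $\int x_1\,d\lambda=1/16$.

The shifted Legendre polynomials
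$$\mathcal L_j(z)=\sum_{l=0}^j(-1)^l\binom jl\binom{j+l}lz^l$$
are orthogonal on $[0,1]$, with squared norms $1/(2j+1)$. The coefficient of $z^l$ has modulus at most $(j+1)^{2l}/(l!)^2$. Hence $|\mathcal L_j(z)|\le e^{2(j+1)\sqrt{|z|}}$ for complex $z$. For $|z|\le64\varepsilon$ it follows that
$$\sum_{j<N}(2j+1)|\mathcal L_j(z)|^2\le N^2e^{32N\sqrt\varepsilon}=N^{5/2}. \tag{2.14}$$

Let $A$ be a real polynomial of degree less than $N$. At a complex point $(-\varepsilon,v)$ with $|v|\le\varepsilon$, the coordinates $\alpha=32x_2-16x_1$ and $\beta=32(x_1-x_2)$ have modulus at most $64\varepsilon$. Expand $A$ in the products $\mathcal L_j(\alpha)\mathcal L_l(\beta)$, $j,l<N$. The Cauchy–Schwarz inequality and (2.14) give
$$|A(-\varepsilon,v)|^2\le N^5\int A^2\,d\lambda\qquad(|v|\le\varepsilon).$$
Apply the Schwarz lemma to $v\mapsto A(-\varepsilon,v)-A(-\varepsilon,0)$. Since $A(-\varepsilon,0)$ is real,
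$$\big(\operatorname{Im}A(\xi)\big)^2\le\frac{4\eta^2}{\varepsilon^2}N^5\int A^2\,d\lambda\le\kappa\int A^2\,d\lambda,\qquad\kappa=8\varepsilon^5N^5. \tag{2.15}$$
Moreover, $\kappa/\varepsilon=8(\log N)^8/(64^8N^3)\le1$.

Define the linear functional
$$\Lambda(h)=\operatorname{Re}h(\xi)+\kappa\int h\,d\lambda.$$
Since $\operatorname{Re}(z^2)\ge-(\operatorname{Im}z)^2$, inequality (2.15) gives $\Lambda(\sigma_0)\ge0$. Since $G(\xi)=0$ and $G\ge0$ on the support of $\lambda$, also $\Lambda(\sigma_1G)\ge0$. Therefore
$$0\le\Lambda(x_1-\gamma)=-\varepsilon+\kappa/16-\gamma(1+\kappa).$$
As $\kappa\le\varepsilon<1/2$, this yields $\gamma\le-\varepsilon/2$. ∎

**THEOREM 5** (Sharpness theorem). *(i) For $K=\{G\ge0\}\subset\mathbb R^2$ and $N\ge2$, the inclusion $x_1-\gamma\in T_N$ implies (2.13). The order in Theorem 1 therefore cannot be improved in general.*

*(ii) The program*
$$\min x_1\quad\text{subject to}\quad g(x)=x_3^2+x_2^4+x_1^8-x_1x_2^2=0 \tag{2.16}$$
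*satisfies A.1 and has $V_P=0$. Let $\varphi$ be any polynomial of degree at most $2k$, $k\ge1$, with $\varphi(0)=0$. If $x_1+\varphi(g)-\gamma\in\Sigma$, then (2.13) holds with $N=32k+1$. For this program, $V_P-V_k$ has exact order $(\log k/k)^2$.*

*Proof.* Part (i) is immediate from Lemma 5.

In (ii), $g=x_3^2-G$ is coercive and $V_P=0$. Suppose that $x_1+\varphi(g)-\gamma=\sum_jS_j^2$. The left side has degree at most $16k$, so $\deg S_j\le8k$.

Replacing $x_3^2$ by $G$ reduces $S_j$ modulo $g$ to $A_j+x_3B_j$, where $A_j,B_j$ are polynomials in $x_1,x_2$ and $\deg A_j\le32k$. Remainders of this form are unique, and $\varphi(g)$ reduces to zero. Hence
$$x_1-\gamma=\sum_jA_j^2+G\sum_jB_j^2,$$
and Lemma 5 applies. The matching upper bound is Theorem 2. ∎

## 3. EXAMPLES OF MULTIPLIER FUNCTIONS AND PROGRAMS

We begin with cases to which the preceding theorems apply.

**EXAMPLE 1.** The power functions
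$$\varphi(u,y,r)=\sum_i\big(y_iu_i+ru_i^{2k}\big)$$
are the polynomial counterparts of Example 3 of [7]. When $k$ ranges over the positive integers, they satisfy condition (b) of Theorem 4. By (2.11) they also achieve the rate (1.6) under A.1.

**EXAMPLE 2.** Consider the exponential function
$$\varphi(u,r)=r\sum_i\big(e^{u_i^2}-1\big),$$
which is similar to Example 4 of [7]. Its Taylor polynomials satisfy condition (b), and their remainders are series of squares. Under A.1, for every $\gamma<V_P$ there is therefore an $r$ such that $f+\varphi(g,r)-\gamma$ is a convergent series of squares of polynomials. One multiplier function with one parameter thus serves all these programs.

**EXAMPLE 3.** Consider a polynomial program with constraints $h_j(x)\ge0$, whose feasible set is nonempty and lies in the ball $|x|^2\le\rho$. Introduce slack variables and use the equations
$$h_j(x)-z_j^2=0\quad(j=1,\dots,s),\qquad\rho-|x|^2-z_0^2=0.$$
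The optimal value is unchanged and the new constraint map is proper. After this reformulation, Theorem 2 applies to every polynomial program with a nonempty compact feasible set.

The last two examples show that ordinary strong duality does not imply its sum-of-squares form.

**EXAMPLE 4.** Take the classical quadratic multiplier function $yu+ru^2$ in program (2.16). The Lagrangian $x_1+rg^2$ is coercive for $r>0$, and the usual penalty argument gives $V_D=V_P$. Yet $V_\Sigma<V_P$ by Theorem 5. For this program the sum-of-squares gap stays positive for every family of multiplier functions of bounded degree.

**EXAMPLE 5.** Properness is necessary if Theorem 2 is to hold for all objectives. Indeed, a certificate for $f=-|x|^2$ gives $|x|^2\le\varphi(g(x))-\gamma$, which forces $g$ to be proper.

Nor can properness be replaced by compactness of the feasible set together with the hypotheses of [7]. On $\mathbb R^3$ let
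$$f=x_1^4x_2^2+x_1^2x_2^4-3x_1^2x_2^2+1,\qquad g=1+x_3^2(|x|^2-4).$$
The feasible set lies in the ball $|x|<2$ and contains $(1,1,1)$, where the nonnegative Motzkin polynomial $f$ vanishes. The program is bounded and stable, and $\inf_{\mathbb R^3} f=V_P=0$, so the ordinary dual is exact with no penalty at all.

On the plane $x_3=0$, however, $g=1$. There $f+\varphi(g)-\gamma$ is the Motzkin polynomial plus a constant, which is never a sum of squares. Hence $V_\Sigma=-\infty$ for every polynomial multiplier function.

## REFERENCES

1. A. A. Ahmadi and G. Hall, On the construction of converging hierarchies for polynomial optimization based on certificates of global positivity, *Math. Oper. Res.* **44** (2019), 1192–1207.
2. L. Baldi, B. Mourrain, and A. Parusiński, On Łojasiewicz inequalities and the effective Putinar's Positivstellensatz, *J. Algebra* **662** (2025), 741–767.
3. R. Berr and T. Wörmann, Positive polynomials on compact sets, *Manuscripta Math.* **104** (2001), 135–143.
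4. J. Bochnak, M. Coste, and M.-F. Roy, "Real Algebraic Geometry," Springer, Berlin, 1998.
5. M. V. Dolgopolik, Convergence analysis of primal-dual augmented Lagrangian methods and duality theory, arXiv:2409.13974 (2024).
6. K. Fang and H. Fawzi, The sum-of-squares hierarchy on the sphere and applications in quantum information theory, *Math. Program.* **190** (2021), 331–360.
7. A. Gonen and M. Avriel, Duality in nonlinear programs using augmented Lagrangian functions, *J. Math. Anal. Appl.* **121** (1987), 39–56.
8. S. Kim, M. Kojima, and H. Waki, Generalized Lagrangian duals and sums of squares relaxations of sparse polynomial optimization problems, *SIAM J. Optim.* **15** (2005), 697–719.
9. J. B. Lasserre, Global optimization with polynomials and the problem of moments, *SIAM J. Optim.* **11** (2001), 796–817.
10. J. B. Lasserre, S.o.s. approximation of polynomials nonnegative on a real algebraic set, arXiv:math/0412400; *SIAM J. Optim.* **16** (2005), 610–628.
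11. M. Laurent and L. Slot, An effective version of Schmüdgen's Positivstellensatz for the hypercube, *Optim. Lett.* **17** (2023), 515–530.
12. H. Lombardi, D. Perrucci, and M.-F. Roy, An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem, *Mem. Amer. Math. Soc.* **263** (2020), No. 1277.
13. N. H. A. Mai, J. B. Lasserre, and V. Magron, Positivity certificates and polynomial optimization on non-compact semialgebraic sets, *Math. Program.* **194** (2022), 443–485.
14. O. L. Mangasarian, Unconstrained Lagrangians in nonlinear programming, *SIAM J. Control* **13** (1975), 772–791.
15. M. Marshall, Extending the Archimedean Positivstellensatz to the non-compact case, *Canad. Math. Bull.* **44** (2001), 223–230.
16. J. Nie, Optimality conditions and finite convergence of Lasserre's hierarchy, *Math. Program.* **146** (2014), 97–121.
17. R. T. Rockafellar, Augmented Lagrange multiplier functions and duality in nonconvex programming, *SIAM J. Control* **12** (1974), 268–285.
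18. C. Scheiderer, Sums of squares on real algebraic curves, *Math. Z.* **245** (2003), 725–760.
19. K. Schmüdgen, The K-moment problem for compact semi-algebraic sets, *Math. Ann.* **289** (1991), 203–206.
20. M. Schweighofer, On the complexity of Schmüdgen's Positivstellensatz, *J. Complexity* **20** (2004), 529–543.
21. L. Slot, Sum-of-squares hierarchies for polynomial optimization and the Christoffel–Darboux kernel, *SIAM J. Optim.* **32** (2022), 2612–2635.
22. G. Stengle, A Nullstellensatz and a Positivstellensatz in semialgebraic geometry, *Math. Ann.* **207** (1974), 87–97.
23. G. Stengle, Complexity estimates for the Schmüdgen Positivstellensatz, *J. Complexity* **12** (1996), 167–174.
24. H. A. Tran and K.-C. Toh, On the convergence rates of moment-SOS hierarchies approximation of truncated moment sequences, preprint, 2025.
25. Quantitative bounds on the exact relaxation order of the Sum-of-Squares hierarchy, arXiv:2612.20930 (2026).
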